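# VC-Dimension vs Approximation: A doubly exponential gap for Fourier supports

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far pointwise approximation can lower the VC-dimension of the Fourier support of a Boolean function. Suppose that a nonzero $f:\{0,1\}^n\to\{0,1\}$ is approximated within $1/3$ by a real function whose Fourier support has VC-dimension at most $d$, where $d\ge2$. Then
$$\mathrm{VC}(\mathrm{Spec}(f))\le d^{\,O(2^d)},$$
independently of $n$, and this is optimal up to the constant in the exponent. In particular, the least VC-dimension of the Fourier support of a $1/3$-approximation to $\mathrm{AND}_n$ is
$$\log_2\log_2 n-\log_2\log_2\log_2\log_2 n+O(1).$$
Our bounds match in the same sense for all errors in $[1/3,1/2)$. They give the approximate form of the Fourier–VC uncertainty principle of Chang and Fang. We also show that, for fixed $0<\varepsilon<1$, the least VC-dimension of the support of an $\varepsilon$-biased distribution is $\log_2\log_2n+O_\varepsilon(1)$.

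## 1 Introduction

A real function on the Boolean cube has a Fourier expansion
$$f=\sum_{S\subseteq[n]}\hat f(S)\chi_S,\qquad \chi_S(x)=(-1)^{\sum_{i\in S}x_i},$$
and its *Fourier support* is the set family $\mathrm{Spec}(f)=\{S:\hat f(S)\ne0\}$. Degree measures the largest member of this family, and sparsity counts its members. This paper concerns its VC-dimension.

The *traces* of a family $\mathcal A$ on a set $U$ are the sets $S\cap U$ with $S\in\mathcal A$. The family *shatters* $U$ if every subset of $U$ is a trace, and $\mathrm{VC}(\mathcal A)$ is the largest size of a shattered set. Chang and Fang [6, Theorem 4.1] proved that every nonzero Boolean function satisfies
$$\mathrm{VC}(\mathrm{supp}(f))+\mathrm{VC}(\mathrm{Spec}(f))\ge n. \tag{1}$$
They proved the same inequality with $\deg(f)$ as the second term.

The degree version withstands approximation well. Say that $g$ *$\varepsilon$-approximates* $f$ if $|f(x)-g(x)|\le\varepsilon$ for all $x$. Nisan and Szegedy [12] showed that approximation lowers the degree of a Boolean function at most polynomially. The optimal form, due to Aaronson, Ben-David, Kothari, Rao and Tal [1], is
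$$\deg(f)=O(\deg(g)^2)\quad\text{whenever $f$ is Boolean and $g$ $\tfrac13$-approximates $f$.} \tag{2}$$
We ask the corresponding question for the quantity in (1).

**Problem 1.1.** Suppose that a Boolean function $f$ is approximated pointwise by a function $g$ with $\mathrm{VC}(\mathrm{Spec}(g))\le d$. Is $\mathrm{VC}(\mathrm{Spec}(f))$ bounded independently of $n$? If so, how large can it be?

Let $\mathrm{NOR}_n$ be the indicator of the origin. Its Fourier support is all of $2^{[n]}$, and so has VC-dimension $n$. Translating a function preserves its Fourier support, so our statements about Fourier supports apply equally to $\mathrm{AND}_n$. The next theorem answers Problem 1.1 and shows that this function is essentially extremal.

**Theorem 1.2.** *There are absolute constants $c,C>0$ such that the following hold for every integer $d\ge1$ and every $0<\gamma\le1/6$.*

*(i) If $f:\{0,1\}^n\to\{0,1\}$ is nonzero and has a $(\frac12-\gamma)$-approximation $g$ with $\mathrm{VC}(\mathrm{Spec}(g))\le d$, then*
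$$\mathrm{VC}(\mathrm{Spec}(f))\le(d/\gamma)^{C2^d}.$$

*(ii) If $n\le(d/\gamma)^{c2^d}$, then $\mathrm{NOR}_n$ has a $(\frac12-\gamma)$-approximation $g$ with $\mathrm{VC}(\mathrm{Spec}(g))\le d$.*

For error $1/3$, these bounds determine $d$ up to an additive constant. Throughout, $\log$ is to base $2$. For $k\ge16$, put
$$\lambda(k)=\log\log k-\log\log\log\log k.$$

**Corollary 1.3 (Approximate uncertainty principle).** *Let $k\ge16$, let $f$ be a nonzero Boolean function with $\mathrm{VC}(\mathrm{Spec}(f))\ge k$, and let $g$ be a $\frac13$-approximation to $f$. Then*
$$\mathrm{VC}(\mathrm{Spec}(g))\ge\lambda(k)-O(1).$$
*In particular, this holds whenever $\mathrm{VC}(\mathrm{supp}(f))\le n-k$. Conversely, the indicator of any subcube of codimension $k$ has a $\frac13$-approximation $g$ with $\mathrm{VC}(\mathrm{Spec}(g))\le\lambda(k)+O(1)$.*

*Remark.* It is classical that approximation can lower Fourier sparsity exponentially; see [5, 11] and the discussion in [7]. Indeed, an average of $O(n)$ random characters approximates $\mathrm{NOR}_n$, which gives VC-dimension at most $\log n+O(1)$. A family of VC-dimension two can have on the order of $n^2$ members, so counting characters gives no unbounded lower bound for this function. We know of no earlier bounds beyond these.

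**Small-bias distributions.** A probability distribution $\mu$ on $2^{[n]}$ is *$\varepsilon$-biased*, in the sense of Naor and Naor [11], if $|\mathbb E_{S\sim\mu}\chi_S(x)|\le\varepsilon$ for every $x\ne0$.

**Theorem 1.4.** *Fix $0<\varepsilon<1$. For $n\ge2$, the least VC-dimension of the support of an $\varepsilon$-biased distribution on $2^{[n]}$ is $\log\log n+O_\varepsilon(1)$.*

A $\frac13$-approximation to $\mathrm{NOR}_n$ with nonnegative Fourier coefficients gives a $\frac12$-biased distribution after normalization. Thus the second term of $\lambda(n)$ is, up to a constant, what one saves by allowing negative coefficients.

**Sparsity and monomials.** Theorem 1.2(i) also bounds the Fourier sparsity of $f$ independently of $n$ (Corollary 3.1). The doubly exponential gap depends on the choice of basis. For ordinary monomials, Chattopadhyay, Dahiya and Lovett [7] showed that the logarithms of exact and approximate sparsity are polynomially related, up to a factor $\log n$. We observe that the gap for VC-dimension in that basis is quadratic up to logarithmic factors (Proposition 4.1).

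**Methods and organization.** For part (i), we find pairs of coordinates such that each character of $g$ notices only a few of the simultaneous flips of a pair. This adapts the low-crossing method of Chazelle and Welzl [8], and it lets us apply (2).

Part (ii) starts from Chebyshev polynomials, as in [12], and from random sampling of characters, as in [5]. To keep the number of traces small, we sample short paths of sparse characters. Following a parity along a random ordering is an idea from repeat–accumulate codes; see [3].

Section 2 proves Theorem 1.2. Section 3 derives Corollary 1.3, the sparsity bound and Theorem 1.4. Section 4 treats monomials and states a remaining problem.

## 2 Proof of the main theorem

We write $|x|$ for Hamming weight and $\mathbf 1_P$ for the indicator vector of $P$. We use three standard facts.

- **Sauer–Shelah [13, 14].** A family of VC-dimension at most $d$ has at most $(k+1)^d$ traces on a set of size $k$.
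- **Assouad [2].** If $\mathrm{VC}(\mathcal A)\le d$, then the dual family, consisting of the sets $\{S\in\mathcal A:i\in S\}$, has VC-dimension less than $2^{d+1}$.
- **Haussler [10].** Let $D\ge1$ and $0<\eta\le1$. Suppose that a family of events in a finite probability space has VC-dimension at most $D$, and that all pairwise symmetric differences have probability greater than $\eta$. Then the family has at most $e(D+1)(2e/\eta)^D\le(30/\eta)^D$ members.

A set $S$ *splits* a pair $P$ of distinct coordinates if $|S\cap P|=1$. The last two facts combine to give the following.

**Lemma 2.1.** *Let $\mathcal A\subseteq2^{[n]}$ have VC-dimension at most $d$, let $0<\eta\le1$, and let $T\subseteq[n]$ satisfy $|T|>(30/\eta)^{2^{d+1}}$. For every probability distribution on $\mathcal A$, some pair in $T$ is split with probability at most $\eta$.*

### 2.1 From small VC-dimension to small degree

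**Lemma 2.2.** *Let $m,d\ge1$, let $\mathcal A\subseteq2^{[n]}$ be nonempty with $\mathrm{VC}(\mathcal A)\le d$, and let $T\subseteq[n]$ satisfy $|T|>(30m)^{2^{d+1}}$. There are pairs $P_1,\dots,P_m\subseteq T$, not necessarily distinct, such that*
$$J(S):=\{j:S\text{ splits }P_j\}$$
*has size at most $2+8d\ln(2m+1)$ for every $S\in\mathcal A$.*

*Proof.* By Lemma 2.1 and the minimax theorem, there is a distribution on pairs in $T$ under which every $S\in\mathcal A$ splits the pair with probability at most $1/m$. Draw $P_1,\dots,P_m$ independently from it. Put
$$Z=\max_{S\in\mathcal A}|J(S)|,\qquad L=d\ln(2m+1).$$
Each $|J(S)|$ has mean at most $1$. The symmetrization inequality [4] therefore gives
$$\mathbb EZ\le1+2\,\mathbb E\max_{S\in\mathcal A}\sum_{j\in J(S)}\xi_j,$$
where the $\xi_j$ are independent uniform signs.

Condition on the pairs. They involve at most $2m$ coordinates, so there are at most $e^L$ distinct sets $J(S)$. Each sum above has at most $Z$ terms. By the maximal inequality for subgaussian variables [4], the expected maximum over the signs is at most $\sqrt{2LZ}$. Hence, by Jensen's inequality,
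$$\mathbb EZ\le1+2\sqrt{2L\,\mathbb EZ}\le1+\tfrac12\mathbb EZ+4L.$$
Thus some choice of pairs has $Z\le2+8L$. ∎

*Proof of Theorem 1.2(i).* Suppose that $\mathrm{Spec}(f)$ shatters $T$. Let $m$ be any positive integer with $|T|>(30m)^{2^{d+1}}$, and apply Lemma 2.2 to $\mathcal A=\mathrm{Spec}(g)$.

For $x\in\{0,1\}^n$, define a Boolean function on $\{0,1\}^m$ by
$$F_x(z)=f(x\oplus z_1\mathbf 1_{P_1}\oplus\dots\oplus z_m\mathbf 1_{P_m})=\sum_S\hat f(S)\chi_S(x)\chi_{J(S)}(z).$$
Define $G_x$ from $g$ in the same way. Then $G_x$ is a $(\frac12-\gamma)$-approximation to $F_x$, and
$$\deg(G_x)\le2+8d\ln(2m+1).$$

A uniformly random subset of $T$ splits each pair with probability $1/2$. Since $T$ is shattered, some $S_0\in\mathrm{Spec}(f)$ has $|J(S_0)|\ge m/2$. The coefficient of $F_x$ at $J(S_0)$ is
$$\sum_{S:\,J(S)=J(S_0)}\hat f(S)\chi_S(x).$$
This is a nonzero function of $x$, by linear independence of the characters. We may therefore fix $x$ with $\deg(F_x)\ge m/2$.

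The function $(G_x+\frac12)/2$ takes values in $[0,1]$. It is at least $(1+\gamma)/2$ where $F_x=1$, and at most $(1-\gamma)/2$ where $F_x=0$. Compose it with the polynomial in $y$ giving the probability that a majority of $O(\gamma^{-2})$ independent coins of bias $y$ land heads. This yields a $\frac13$-approximation to $F_x$. By (2),
$$m=O\big(\gamma^{-4}d^2\ln^2(2m+1)\big).$$

Since $\ln^2(2m+1)=O(m^{1/5})$, we get $m\le C_1(d/\gamma)^5$ for an absolute constant $C_1$. Thus $m=\lfloor C_1(d/\gamma)^5\rfloor+1$ must violate the assumption on $m$. As $d/\gamma\ge6$, it follows that
$$|T|\le(30m)^{2^{d+1}}\le(d/\gamma)^{C2^d}.\qquad∎$$

### 2.2 Short random paths of characters

If $S$ contains each coordinate independently with probability $p$, then $\mathbb E\chi_S(x)=(1-2p)^{|x|}$. We now approximate such functions using a family with few large traces.

Call a trace on a $u$-element set *heavy* if it has at least $u/2$ elements. A shattered $u$-element set has at least $2^{u-1}$ heavy traces.

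**Lemma 2.3.** *There is an absolute constant $C_0$ with the following property. Let $1\le r\le u\le n$ be integers with $n\ge2$. Let $\theta,\sigma>0$ and $0<\eta\le1$. Suppose that $p_1,\dots,p_r$ satisfy $\sigma\le p_j\le(1-\sigma)/2$ and*
$$C_0\,e^{2\theta}\big(4(1-p_j)(p_j+\sigma)\big)^{u/2}\le\sigma\eta^2. \tag{3}$$
*Then there are a family $\mathcal A\subseteq2^{[n]}$ and probability distributions $\mu_1,\dots,\mu_r$ on $\mathcal A$ such that:*

*(a) $\big|\mathbb E_{S\sim\mu_j}\chi_S(x)-(1-2p_j)^{|x|}\big|\le\eta$ for all $j$ and $x$;*

*(b) $\mathcal A$ has at most $3u\theta^{-1}\ln n$ heavy traces on each $u$-element set.*

*Proof.* Put $q=\sigma e^{-\theta}$. For $p\in\{p_1,\dots,p_r\}$, define a random *$p$-path* $(S(t))_{0\le t\le1}$ of subsets of $[n]$. Independently, each coordinate

- is always present, with probability $p-q/2$;
- enters at a uniformly random time, with probability $q/2$;
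- leaves at a uniformly random time, with probability $q/2$;
- is otherwise always absent.

Coordinates of the second and third kinds are *switching*. At any fixed time, the coordinates are present independently with probability $p$.

For each $j$, take $N$ independent $p_j$-paths, where $N$ is chosen below. Let $\mathcal A$ consist of all sets visited by these $rN$ paths. To sample from $\mu_j$, choose one of the $N$ paths for $j$ and a time, both uniformly.

*Approximation.* Fix $x$ of weight $w\ge1$. For one $p$-path, set
$$Y=\int_0^1\chi_{S(t)}(x)\,dt,\qquad\text{so that}\qquad\mathbb EY=(1-2p)^w.$$
We claim that
$$\Pr(|Y|>s)\le4e^{-qws^2/2}\qquad(s>0). \tag{4}$$
We may assume $s<1$. The number $\ell$ of switching coordinates $i$ with $x_i=1$ is binomial with parameters $w,q$. Given $\ell$, the integrand changes sign at $\ell$ independent uniform times. The resulting interval lengths are distributed as normalized independent exponential variables $E_0,\dots,E_\ell$ of mean one. So $|Y|$ has the conditional law of
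$$\Big|\sum_{i=0}^{\ell}(-1)^iE_i\Big|\Big/\sum_{i=0}^{\ell}E_i.$$

With $\tau=s/(1-s^2)$, we have
$$\mathbb Ee^{\tau(1-s)E_i}=1+s,\qquad\mathbb Ee^{-\tau(1+s)E_i}=1-s.$$
The numbers of even and odd indices differ by at most one, and both are at least $\ell/2$. Apply Markov's inequality to $\exp\big(\tau\sum_i(\pm(-1)^i-s)E_i\big)$ for each sign. This gives
$$\Pr(|Y|>s\mid\ell)\le4(1-s^2)^{\ell/2}\le4(1-s^2/2)^\ell.$$
Averaging over $\ell$ gives $4(1-qs^2/2)^w$, which proves (4).

By (4), $Y$ has subgaussian norm $O((qw)^{-1/2})$. Hoeffding's inequality for subgaussian variables [15, Sections 2.5–2.6] shows that the average of $N$ independent copies differs from $\mathbb EY$ by more than $\eta$ with probability at most $2e^{-c_0Nqw\eta^2}$, where $c_0>0$ is absolute. Choose
$$N=\Big\lceil\frac{6\ln n}{c_0q\eta^2}\Big\rceil\le\frac{C_0\ln n}{q\eta^2};$$
the last inequality is our choice of $C_0$. Assertion (a) is automatic at $x=0$. It therefore fails with probability at most
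$$r\sum_{w\ge1}n^w\cdot2n^{-6w}\le4n^{-4}\le\tfrac14.$$

*Heavy traces.* Fix $U$ with $|U|=u$, and consider one $p$-path. Let $\ell$ now count the switching coordinates of $U$, and let $v$ count the coordinates of $U$ that are not always absent. The number $H$ of heavy traces of this path on $U$ is at most $\ell+1$, and is zero unless $v\ge u/2$. With $z=(1-p)/(p+\sigma)\ge1$, it follows that
$$e^{\theta H}\le1+e^{\theta(\ell+1)}z^{\,v-u/2}.$$
Since the coordinates are independent and $qe^\theta=\sigma$,
$$
\begin{aligned}
\mathbb Ee^{\theta H}
&\le1+e^\theta z^{-u/2}(1-p+pz+\sigma z)^u\\
&=1+e^\theta\big(4(1-p)(p+\sigma)\big)^{u/2}\\
&\le1+\frac{q\eta^2}{C_0}\le1+\frac{\ln n}{N}.
\end{aligned}
$$
The last line uses (3).

Let $H_U$ be the sum of $H$ over all $rN$ paths. It bounds the number of heavy traces of $\mathcal A$ on $U$, and $\mathbb Ee^{\theta H_U}\le n^r\le n^u$. Hence
$$\Pr\big(H_U>3u\theta^{-1}\ln n\big)\le n^{-2u}.$$
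There are at most $n^u$ choices of $U$, so (b) fails with probability at most $1/2$. With positive probability, both assertions hold. ∎

### 2.3 Approximating NOR

Sparse characters permit a large value of $\theta$ in Lemma 2.3. Chebyshev polynomials let us use only characters of density $O(\gamma/d)$, at the cost of coefficients of total size $2^{O(d)}$.

*Proof of Theorem 1.2(ii).* Setting variables to zero does not increase the VC-dimension of a Fourier support, because the new support consists of traces of the old one. It therefore suffices to treat one value of $n$ with $\log n=\Omega(2^d\log(d/\gamma))$.

For bounded $d$, take $n=\lfloor1/(2\gamma)\rfloor\ge3$ and
$$g(x)=\tfrac12+\gamma-2\gamma|x|.$$
This has the required error, and its Fourier support has VC-dimension at most one. We may thus assume that $d$ exceeds a sufficiently large absolute constant. Put
$$u=d+1,\qquad a=\frac{16\gamma}{u^2},\qquad\rho=\frac{8\gamma}{u}\le\frac2u,\qquad n=\big\lfloor\rho^{-2^d/31}\big\rfloor.$$
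Then $n\ge u$, and $\log n$ has the required order.

Let $T_u$ be the Chebyshev polynomial of degree $u$. It satisfies $|T_u|\le1$ on $[-1,1]$ and $T_u(1+y)\ge1+u^2y$ for $y\ge0$. Its three-term recurrence shows that its coefficients have absolute sum at most $3^u$. Define
$$\varphi(x)=\frac{1+16\gamma}{2+16\gamma}\cdot\frac{T_u(e^{a-a|x|})}{T_u(e^a)}=\sum_{j=0}^ub_je^{-aj|x|}.$$
Here $\sum_j|b_j|\le3^ue^{au}\le9^u$. Since $T_u(e^a)\ge1+16\gamma$ and $\gamma\le1/6$,
$$\|\varphi-\mathrm{NOR}_n\|_\infty\le\frac1{2+16\gamma}\le\frac12-\frac{3\gamma}2. \tag{5}$$

For $1\le j\le u$, define $p_j$ by $1-2p_j=e^{-aj}$. Then
$$\rho^3\le a/4\le p_j\le au/2=\rho.$$
We apply Lemma 2.3 with
$$r=u,\qquad\sigma=\rho^3,\qquad\theta=\frac u{10}\ln\frac1\rho,\qquad\eta=\rho^{u/20}.$$
For large $u$, we have $4(1-p_j)(p_j+\sigma)\le8\rho\le\rho^{4/5}$. The left side of (3) is then at most $C_0\rho^{u/5}$, while the right side equals $\rho^{3+u/10}$. Thus (3) holds for all large $u$, uniformly in $\gamma$.

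With the resulting distributions, set
$$g(x)=b_0+\sum_{j=1}^ub_j\,\mathbb E_{S\sim\mu_j}\chi_S(x).$$
By (a), and because $\rho\le2/u$ with $u$ large,
$$\|g-\varphi\|_\infty\le9^u\rho^{u/20}\le\rho\le\gamma/2.$$
Together with (5), this shows that $g$ is a $(\frac12-\gamma)$-approximation to $\mathrm{NOR}_n$.

Finally, $\mathrm{Spec}(g)\subseteq\mathcal A\cup\{\emptyset\}$. By (b), the number of its heavy traces on any $u$-element set is at most
$$\frac{30\ln n}{\ln(1/\rho)}\le\frac{30}{31}\,2^d<2^{u-1}.$$
No such set is shattered, so $\mathrm{VC}(\mathrm{Spec}(g))\le d$. ∎

## 3 Consequences for Fourier supports and small bias

### 3.1 The approximate uncertainty principle

*Proof of Corollary 1.3.* Put $t=\log\log k\ge2$, so that $\lambda(k)=t-\log\log t$. Let $d=\max\{1,\mathrm{VC}(\mathrm{Spec}(g))\}$. Theorem 1.2(i) with $\gamma=1/6$ gives
$$t\le d+\log\log(6d)+O(1).$$
If $d\ge t$, the lower bound is immediate. Otherwise,
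$$d\ge t-\log\log(6t)-O(1)=\lambda(k)-O(1).$$
By (1), the hypothesis on $\mathrm{Spec}(f)$ holds whenever $\mathrm{VC}(\mathrm{supp}(f))\le n-k$.

For the converse, take $d=\lceil\lambda(k)\rceil+C_2$ with $C_2$ a large absolute integer. Then $d\ge t/2$, so
$$c\,2^d\log(6d)\ge c\,2^{C_2}\,\frac{2^t}{\log t}\,\log(3t)\ge\log k.$$
Theorem 1.2(ii) now applies to $\mathrm{NOR}_k$. Translating and adding unused variables gives the claim for every subcube of codimension $k$. ∎

### 3.2 Fourier sparsity

**Corollary 3.1.** *Under the assumptions of Theorem 1.2(i),*
$$\log|\mathrm{Spec}(f)|\le2(d/\gamma)^{C2^d}.$$

In particular, $f$ is determined by a number of parities that depends only on $d$ and $\gamma$. Since $\log|\mathrm{Spec}(\mathrm{NOR}_n)|=n$, the bound is optimal up to the constant in the exponent.

*Proof.* We use the granularity of the spectrum, as in [9]. Let $s\ge0$ be the least integer for which $2^s\hat f$ is integer-valued. Parseval's identity gives $|\mathrm{Spec}(f)|\le4^s$, so it suffices to show that $s\le\mathrm{VC}(\mathrm{Spec}(f))$.

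Assume $s\ge1$, and let $h$ be the reduction of $2^s\hat f$ modulo $2$. By minimality, $h\ne0$. For every $A\subseteq[n]$,
$$\sum_{S\supseteq A}\hat f(S)=2^{-|A|}\sum_{B\subseteq A}(-1)^{|B|}f(\mathbf 1_B).$$
Hence $\sum_{S\supseteq A}h(S)=0$ in $\mathbb F_2$ whenever $|A|\le s-1$. The null-design theorem [6, Corollary 4.3] says that the support of a nonzero function with this property shatters a set of size $s$. This support lies in $\mathrm{Spec}(f)$. ∎

### 3.3 Small-bias distributions

*Proof of Theorem 1.4.* An $\varepsilon$-biased distribution splits every pair with probability at least $(1-\varepsilon)/2$. If its support has VC-dimension $d$, then Lemma 2.1 with $\eta=(1-\varepsilon)/3$ gives
$$n\le\Big(\frac{90}{1-\varepsilon}\Big)^{2^{d+1}}.$$
This is the lower bound.

For the upper bound, we may assume that $n$ is large in terms of $\varepsilon$. Let $u$ be the least integer with $2^{u-1}>192\varepsilon^{-2}\ln n$. Apply Lemma 2.3 with
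$$r=1,\qquad p_1=\frac12-\frac\varepsilon4,\qquad\sigma=\frac{\varepsilon^2}{32},\qquad\theta=\frac{\varepsilon^2u}{64},\qquad\eta=\frac\varepsilon2.$$
Here $4(1-p_1)(p_1+\sigma)\le1-\varepsilon^2/8$. The left side of (3) is at most $C_0e^{-\varepsilon^2u/32}$, and the right side is $\varepsilon^4/128$. So (3) holds for large $n$.

By (a), the bias of $\mu_1$ at any $x\ne0$ is at most $(\varepsilon/2)^{|x|}+\varepsilon/2\le\varepsilon$. By (b), its support has fewer than $2^{u-1}$ heavy traces on each $u$-element set. Its VC-dimension is therefore at most $u-1=\log\log n+O_\varepsilon(1)$. ∎

## 4 The monomial basis and smaller errors

Write $f=\sum_Sc_S\prod_{i\in S}x_i$, and let $\mathrm{Mon}(f)=\{S:c_S\ne0\}$. For this family, the folklore random restriction argument described in [7, Section 1.1] gives a very different answer to Problem 1.1.

**Proposition 4.1.** *Let $d\ge2$. If a nonzero Boolean function $f$ has a $\frac13$-approximation $g$ with $\mathrm{VC}(\mathrm{Mon}(g))\le d$, then*
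$$\mathrm{VC}(\mathrm{Mon}(f))=O(d^2\log^2d).$$

*Proof.* Suppose that $\mathrm{Mon}(f)$ shatters $T$. Put $k=|T|$ and $r=d\log(k+1)+2$. A uniformly random $R\subseteq T$ has size at least $k/2$ with probability at least $1/2$. The probability that it contains a trace of $\mathrm{Mon}(g)$ on $T$ of size at least $r$ is at most $(k+1)^d2^{-r}=1/4$. Fix $R$ of size at least $k/2$ containing no such trace.

Set the variables in $T\setminus R$ to zero, and assign values $y$ to the variables outside $T$. The restriction of $g$ has degree less than $r$. In the restriction of $f$, the coefficient of $\prod_{i\in R}x_i$ is
$$\sum_{S:\,S\cap T=R}c_S\prod_{i\in S\setminus T}y_i.$$
Since $T$ is shattered, this is nonzero for some Boolean $y$. Now (2) gives $k=O(r^2)$, and the result follows. ∎

The exponent $2$ is optimal. Indeed, $\mathrm{Mon}(\mathrm{NOR}_n)=2^{[n]}$, while $\mathrm{NOR}_n$ has a $\frac13$-approximation of degree $O(\sqrt n)$ [12].

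Theorem 1.2 covers errors from $1/3$ up to $1/2$. We have not determined the precise dependence on errors tending to zero.

**Problem 4.2.** For $\varepsilon=\varepsilon(n)\to0$, determine the least VC-dimension of the Fourier support of an $\varepsilon$-approximation to $\mathrm{NOR}_n$, up to an additive constant.
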